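# Three Failed Links Make the Sufficiency of Infinite Flow Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Infinite flow implies ergodicity for doubly stochastic chains whose diagonal entries are bounded away from zero. We determine how many one-way links this principle can absorb, for chains drawn from a finite family of stochastic matrices with positive diagonals. With one such link, infinite flow remains sufficient. With two, it may fail, but whether it does is decidable from the graphs of the matrices. With three, the question is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. The lower bound holds in a fixed dimension, for three rational doubly stochastic matrices in which three directed links have failed. The number of matrices is also optimal. As a consequence, for every computable function tending to infinity, there is such a family for which flow growing at least that fast guarantees ergodicity, while infinite flow does not.

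**Index Terms**—Ergodicity, infinite flow, product of stochastic matrices, link failure, undecidability.

## I. INTRODUCTION

An averaging dynamics can be ergodic only if the total weight exchanged across every cut is infinite. Touri and Nedić [1] proved that this *infinite flow property* is also sufficient for independent models with weak feedback and a positive common steady state in expectation. Under a feedback condition, they extended the result to link failures that treat all links alike. Later work replaced the common steady state by balance or reciprocity conditions [2], [3], [4]. Some restriction is needed, since directed networks may fail to agree even when they are strongly connected over time [5].

In this paper, we ask how far such extensions can go. We fix a finite family of matrices with positive diagonals, and we measure its imbalance by the number of links that lie on no directed cycle. One such link is harmless, and two admit an exact combinatorial test. Our main result is that three admit no algorithmic test. Our example is covered by [1] until three directed links fail.

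Consensus under *arbitrary* switching is decidable [6], [7]. The closest negative results concern probabilistic automata: the value 1 problem [8] and the big-O problem [9] are undecidable, and cut-point isolation is $\Sigma^0_2$-complete [10]. Those reductions use irreversible transitions freely, whereas we have only three and must carry out the computation with doubly stochastic weights. We borrow from [8], [9] the idea of a repeated race between two small probabilities. We borrow from Turakainen [11] the idea of hiding signed matrices in a perturbation of a uniform matrix. Our decision procedure is a labeled version of the Markov monoid algorithm of [12], and our contribution there is its correctness for the present classes.

Section II formulates the problem. Section III treats one link, through a result that also covers random models. Section IV gives the test for two links or two matrices. We construct the example in Section V and prove the main result, the *Three Link Theorem*, in Section VI. Section VII draws consequences for slowly growing flows and for link failures.

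**Notation and Basic Terminology.** Let $[m]=\{1,\dots,m\}$ with $m\ge2$. We write $e$ for the all-ones vector, $e_i$ for a basis vector, and $1_S$ for the indicator of $S\subseteq[m]$. A set is nontrivial if it differs from $\emptyset$ and $[m]$. We put $W_{ST}=\sum_{i\in S,j\in T}W_{ij}$ and $W_S=W_{S\bar S}+W_{\bar SS}$. For a stochastic matrix $P$, let $\tau(P)=\frac12\max_{i,i'}\sum_j|P_{ij}-P_{i'j}|$. This coefficient is submultiplicative, and $\tau(P)\le1-\theta$ if some column of $P$ is at least $\theta e$.

## II. PROBLEM FORMULATION AND TERMINOLOGY

A chain $\{A(k)\}$ of stochastic matrices is *ergodic* if, for every $t$, the product $\Phi(k,t)=A(k)\cdots A(t)$ converges to a matrix with identical rows. This is equivalent to $\tau(\Phi(k,t))\to0$ for every $t$ [13]. In particular, a chain is ergodic if, for some $\theta>0$, its products over infinitely many disjoint intervals have $\tau\le1-\theta$. The chain has *infinite flow* if $\sum_kA_S(k)=\infty$ for all nontrivial $S$.

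A *family* is a finite set $\Sigma$ of $m\times m$ stochastic matrices with positive diagonals. Its smallest positive entry is denoted by $\delta$.

*Definition 1:* Infinite flow is *sufficient for* $\Sigma$ if every chain in $\Sigma$ with infinite flow is ergodic.

If this holds, every random model with values in $\Sigma$ and almost surely infinite flow is ergodic. If it fails, it fails for a deterministic, hence independent, model.

*Definition 2:* A *link* of $A$ is a pair $(i,j)$ with $i\ne j$ and $A_{ij}>0$, meaning that $i$ listens to $j$. The link is *one-way* if it lies on no directed cycle of links of $A$, and then $j$ is its *source*. The sources of a family are those of its members.

A matrix with a positive steady state has no one-way links. As in [1], when a link $(i,j)$ *fails*, its weight is moved to the entry $(i,i)$.

For a word $w=X_1\cdots X_T$ over $\Sigma$, let $P(w)$ be the matrix product in the written order, and let $\Sigma(w)$ be the set of its letters. A *factor* is a subword of consecutive letters. The *walk driven by* $w$ is the Markov chain with successive transition matrices $X_1,\dots,X_T$. A set of letters is *connected* if the union of their graphs is connected when directions are ignored. A word $w$ is connected if $\Sigma(w)$ is. The closure $\mathcal K$ of $\{P(w):w\text{ connected}\}$ is a compact semigroup.

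The *pattern* of a stochastic matrix is the Boolean matrix of its positive entries. A nonempty set $S$ is *closed* for $P$ if $P_{S\bar S}=0$. The minimal closed sets are the *recurrent classes*. An idempotent pattern is all ones on each recurrent class, and each of its rows covers at least one class. By Ramsey's theorem, there is a computable $N_0=N_0(m)$ such that every product of $N_0$ patterns has a nonempty consecutive subproduct that is idempotent.

*Lemma 1:* The following are equivalent:

(a) Infinite flow is sufficient for $\Sigma$.

(b) No matrix in $\mathcal K$ has two disjoint closed sets.

(c) For some $\theta>0$, we have $\tau(P(w_1\cdots w_{N_0}))\le1-\theta$ for all connected words $w_1,\dots,w_{N_0}$.

*Proof:* Suppose that a matrix in $\mathcal K$ has disjoint closed sets $S_1,S_2$. For $n\ge1$, choose a connected word $w_n$ with $P(w_n)1_{S_i}\ge(1-2^{-n-2})1_{S_i}$ for $i=1,2$. The chain with backward product $\cdots w_2w_1$ has infinite flow, but $\tau(P(w_n\cdots w_1))\ge1/2$. Thus (a) implies (b).

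Under (b), every product of $N_0$ elements of $\mathcal K$ has a subproduct with an idempotent pattern and a single recurrent class. That subproduct has a positive column, so the product has $\tau<1$. Compactness gives (c).

Finally, a chain with infinite flow splits into infinitely many connected words, so (c) implies (a). ■

## III. SUFFICIENCY OF INFINITE FLOW WITH ONE SOURCE

We show that each cut need only be balanced in one direction. The potential in the proof is a variant of the weighted sums of ordered values in [3].

*Theorem 1:* Let $\{W(k)\}$ be a random model with $W_{ii}(k)\ge\gamma>0$. Let $\{\mathcal F_k\}$ be a filtration such that $W(k)$ is $\mathcal F_{k+1}$-measurable. Suppose that, for some agent $b$ and some $\omega>0$,
$$E[W_{\bar SS}(k)\mid\mathcal F_k]\ge\omega\,E[W_{S\bar S}(k)\mid\mathcal F_k]\qquad\text{for all }k\text{ and all }S\ni b.\tag{1}$$
Then almost every realization with infinite flow is ergodic.

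*Proof:* Let $\lambda=(1+2/\omega)/\gamma$, and define the concave function
$$F(x)=\sum_{T\ni b}\lambda^{|T|}\min_{i\in T}x_i .$$
For $S\ni b$, keep only the terms $T\subseteq S$ and $T\cup\{i\}$ with $i\notin S$. This gives
$$F(W1_S)-F(1_S)\ge F(1_S)\,(\lambda\gamma W_{\bar SS}-W_{S\bar S}).$$
For $W=W(k)$, the conditional expectation of the right side is at least $E[W_S(k)\mid\mathcal F_k]$, by (1). For $S\not\ni b$, the left side is nonnegative because $F(1_S)=0$.

For $x\in[0,1]^m$, put $S_\theta=\{i:x_i>\theta\}$. Then $x=\int_0^11_{S_\theta}d\theta$ and $F(x)=\int_0^1F(1_{S_\theta})d\theta$. The same identities hold for $e-x$ and $\bar S_\theta$. Let $\Psi(x)=F(x)+F(e-x)$ and $x(k+1)=W(k)x(k)$. Jensen's inequality yields
$$E[\Psi(x(k+1))-\Psi(x(k))]\ge E\sum_{i,j}W_{ij}(k)|x_i(k)-x_j(k)|.$$
As $\Psi$ is bounded, $\sum_k\sum_{i,j}W_{ij}(k)|x_i(k)-x_j(k)|$ is finite almost surely. Hence $x(k)$ converges. If the limit is not constant, the set of its largest coordinates has finite flow. Apply this to every starting time and every basis vector. ■

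*Corollary 1:* Infinite flow is sufficient for every family with at most one source.

*Proof:* Let $b$ be the source, or any agent if there is none. If $b\in S$ and $A_{S\bar S}>0$, then a link leaving $S$ lies on a cycle, so $A_{\bar SS}\ge\delta$. Thus (1) holds with $\omega=\delta/m$. ■

Two one-way links can destroy sufficiency: let one agent listen to two others who listen to nobody.

## IV. FAMILIES WITH TWO SOURCES OR TWO MATRICES

The next lemma adapts the familiar lower bound for products of matrices with symmetric graphs [14].

*Lemma 2:* Let $S\ne\emptyset$ contain all sources of $\Sigma$, and let $w$ be a word. Every positive entry of $P(w)1_S$ is at least $\delta^m$. The support of this vector contains $S$, and it is larger than $S$ if some letter $A$ of $w$ has $A_S>0$.

*Proof:* Apply the letters from right to left, and let $T\supseteq S$ be the current support. A letter with $A_T=0$ preserves the support and does not lower the minimum over it. If $A_T>0$, then $A_{\bar TT}>0$, because every link leaving $T$ lies on a cycle. The support then grows, and the new minimum is at least $\delta$ times the old one. This happens fewer than $m$ times. ■

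For an idempotent pattern $f$, let $f^\#$ be obtained by setting to zero the columns outside the recurrent classes. Let $\mathcal M$ be the smallest set of pairs $(u,\Gamma)$, with $u$ a pattern and $\Gamma\subseteq\Sigma$, such that:

- $\mathcal M$ contains $(I,\emptyset)$ and $(\text{pattern of }A,\{A\})$ for each $A\in\Sigma$;
- if $(u,\Gamma),(u',\Gamma')\in\mathcal M$, then $(uu',\Gamma\cup\Gamma')\in\mathcal M$;
- if $(f,\Gamma)\in\mathcal M$ and $f$ is idempotent, then $(f^\#,\Gamma)\in\mathcal M$.

This finite set is computable from the graphs of the matrices.

*Lemma 3:* If $(u,\Gamma)\in\mathcal M$, then $u$ is the pattern of a limit of matrices $P(w)$ with $\Sigma(w)=\Gamma$.

*Proof:* The property holds for the generators and is preserved by products. If $P$ has an idempotent pattern $f$, its recurrent classes are aperiodic. Hence $P^n$ converges, and the limit has pattern $f^\#$. ■

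Suppose now that all sources lie in a two-element set $\{b_1,b_2\}$. For $0<\eta\le\delta^m/2$, call a word *$\eta$-separated* if each of its factors $v$ has $P(v)_{b_1b_2}<\eta$ and $P(v)_{b_2b_1}<\eta$. By Lemma 2, each factor then satisfies
$$P(v)_{b_1b_1}\ge\delta^m/2,\qquad P(v)_{b_2b_2}\ge\delta^m/2.\tag{2}$$

*Lemma 4:* There are $\eta,\theta>0$ such that every $\eta$-separated word $w$ satisfies $P(w)\ge\theta u$ for some $(u,\Sigma(w))\in\mathcal M$.

*Proof:* We use induction on the size of $\Gamma=\Sigma(w)$, the empty word being trivial. Cut $w$ greedily into shortest blocks containing all letters of $\Gamma$, and attach the remainder to the last block. Each block consists of one letter and at most two words over smaller alphabets. By induction, the blocks $w_1,\dots,w_N$ satisfy $P(w_k)\ge\theta_1u_k$ with $(u_k,\Gamma)\in\mathcal M$, for a fixed $\theta_1\in(0,1]$. Decrease $\eta$ so that $\eta\le\theta_1^{4N_0}$.

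If $N<2N_0$, take $u=u_1\cdots u_N$. Otherwise, choose an idempotent subproduct in each complete group of $N_0$ blocks. This gives
$$u_1\cdots u_N=v_0f_1v_1\cdots f_qv_q,\qquad q\ge2,$$
where each $f_s$ is idempotent and spans at most $N_0$ blocks, and each $v_s$ spans at most $2N_0$ blocks. Take $u=v_0f_1^\#v_1\cdots f_q^\#v_q$. If $u_{ij}=1$, a path witnessing this entry passes through a recurrent class $C_s$ of each $f_s$.

Suppose first that some $C_s$ misses $\{b_1,b_2\}$. Lemmas 2 and 3, with $S=\bar C_s$, show that no letter of $\Gamma$ has flow across $C_s$. Hence $i,j\in C_s$, and the restriction of $\Gamma$ to $C_s$ has no sources. Since $u\le u_1\cdots u_N$, we have $P(w)_{ij}>0$. Lemma 2 for the restriction gives $P(w)_{ij}\ge\delta^m$.

Otherwise, choose $\beta_s\in C_s\cap\{b_1,b_2\}$ for each $s$. Then $(f_sv_sf_{s+1})_{\beta_s\beta_{s+1}}=1$, so this entry of the corresponding factor of $w$ is at least $\theta_1^{4N_0}$. Separation forces all $\beta_s$ to equal one agent $\beta$. Moreover, $(v_0f_1)_{i\beta}=(f_qv_q)_{\beta j}=1$. Applying (2) to the middle factor gives $P(w)_{ij}\ge\theta_1^{6N_0}\delta^m/2$. ■

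*Theorem 2:* Let $\Sigma$ have at most two sources or at most two members. Infinite flow fails to be sufficient for $\Sigma$ if and only if there is $(u,\Gamma)\in\mathcal M$ such that $\Gamma$ is connected and $u$ has two disjoint closed sets.

*Proof:* Such a pair rules out sufficiency by Lemmas 1 and 3.

Conversely, take a nonergodic chain with infinite flow. The set $\Gamma$ of letters used infinitely often is connected. Cut a tail of the chain into successive shortest blocks with alphabet $\Gamma$. We claim that, for some $\theta>0$, every sufficiently late block $w$ satisfies $P(w)\ge\theta u$ for some $(u,\Gamma)\in\mathcal M$.

If $|\Sigma|\le2$, each block has the form $YX^n$ with $n\ge0$. Let $x$ be the pattern of $X$. The powers $X^n$ converge to a matrix with pattern $(x^m)^\#$. Use that pattern for large $n$, and $x^n$ for the finitely many other $n$.

If the sources lie in $\{b_1,b_2\}$, it suffices by Lemma 4 to show that all late factors are $\eta$-separated. Otherwise, there are arbitrarily late minimal factors $v$ violating separation, say with $P(v)_{b_1b_2}\ge\eta$. Removing one end letter and using (2) gives $P(v)_{b_2b_2}\ge\delta\eta$. By infinite flow and Lemma 2, the chain continues with a word $v'$ such that $P(v')1_{\{b_1,b_2\}}\ge\delta^me$. Then $P(v'v)$ has a column that is at least $\delta^{m+1}\eta e$. This happens on infinitely many disjoint intervals, contradicting nonergodicity. The claim follows.

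Among any $N_0$ consecutive late blocks, some consecutive patterns have an idempotent product $f$, with $(f,\Gamma)\in\mathcal M$. If every such $f$ had a single recurrent class, each group of $N_0$ blocks would have $\tau\le1-\theta^{N_0}$, and the chain would be ergodic. So some $f$ has two recurrent classes. ■

## V. A DOUBLY STOCHASTIC MODEL WITH THREE FAILED LINKS

In the network below, a walk starts at an agent $b_0$ and may be absorbed at $b_1$ or $b_2$. The two routes contain two chambers, which differ by a small perturbation. The first chamber retains the walk better only when the switching sequence spells a halting computation. Every such sequence also lets the walk pass from the first chamber to the second, and this cancels the advantage unless the computation is long. Thus absorption at $b_1$ can be made nearly certain exactly when there are arbitrarily long halting computations.

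### A. Encoding Computations

We use a standard encoding of computations by matrix products; see [15] for related constructions.

*Lemma 5:* There are integers $r\ge2$ and $d$, integer $d\times d$ matrices $N_1,\dots,N_r$, and $\beta\in\mathbb Z^d$ with the following property. From a Turing machine one can compute a rational row vector $\alpha\in[-1,1]^d$ such that
$$\varphi(j_1\cdots j_k)=\alpha N_{j_1}\cdots N_{j_k}\beta$$
takes at most one negative value. The words with $\varphi<0$ are in bijection with the inputs on which the machine halts.

*Proof:* Fix a deterministic universal machine with one tape, infinite to the right. Its input is a self-delimiting program followed by the program's input. Write configurations as words, so that the successor $c^+$ of $c$ is obtained by a local rewriting.

A finite automaton recognizes the words $c_0\#\cdots\#c_{t-1}\dagger c_t$, $t\ge1$, in which $c_0$ is initial and only $c_t$ is halting. Let $f$ be the indicator of this format, and identify the alphabet with $[r]$. Two deterministic finite transducers turn such a word into $c_0^+\#\cdots\#c_{t-1}^+$ and $c_1\#\cdots\#c_t$. Read these outputs as integers $v_1,v_2$ in base $r+1$.

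The functions $f,v_1,v_2$ have integer matrix product representations: for each automaton state, track its indicator and the indicator times the current value. Such functions are closed under integer linear combinations and products, by direct sums and tensor products. Hence $f\cdot(2(v_1-v_2)^2-1)$ has such a representation. It equals $-1$ on halting computations and is nonnegative elsewhere.

Absorb into the initial vector the prefix consisting of the initial state and the given program. Rescale this vector by a positive factor to obtain $\alpha$. ■

From now on, $\alpha\in[-1,1]^d$ is any rational vector for which $\varphi$ takes at most one negative value, denoted by $-\varphi_*$. A word with $\varphi<0$ is a *solution*. Put $\ell=r+1$ and $D=2r+1$.

Let $\mathcal V$ be the space of row vectors with registers $x_0,\dots,x_r,y_0,\dots,y_r\in\mathbb R^d$. We define the following maps, acting on the right, and vectors:

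- $M$ shifts $x_j$ to $x_{j+1}$ and $y_j$ to $y_{j+1}$. It discards $x_r,y_r$ and clears $x_0,y_0$.
- $E$ replaces $x_0$ by $x_0+y_r+\sum_{j=1}^rx_jN_j$ and clears all other registers. Thus $E^2=E$.
- $p$ is the vector with $y_0=\alpha$ and all other registers zero.
- $q$ is the functional $x_r\beta$.

Only $p$ depends on $\alpha$.

### B. The Network

We use constants $n,\kappa,\varepsilon,R$, chosen below in this order and independently of $\alpha$. The agents are $b_0,b_1,b_2$, two *terminals* $z_1,z_2$, a junction $o$, two agents $h,h'$, two *chambers* $K_1,K_2$ of $n$ agents each, a *pool* of $R$ agents with a distinguished member $c$, and the agents on the paths below.

We define symmetric stochastic matrices $A^0,B^0,Z$. Unlisted off-diagonal weights are zero, and the diagonal completes each row.

The matrix $A^0$ has the following weights.

- There are five paths with edge weights $1/8$. One, of length $r+1$, joins $b_0$ to $o$. For $i=1,2$, one of length $r-1$ joins $o$ to the first *port* of $K_i$, and one of length $2r$ joins the second port of $K_i$ to $z_i$. The ports lie outside the chambers.
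- Each agent of $K_i$ has weight $\kappa/n$ to each of its two ports. All entries within $K_i$ equal $(1-2\kappa/n)/n$.
- Each pool agent has weight $1/(8R)$ to $o$. All entries within the pool equal $7/(8R)$.

In the graph of $A^0$,
$$\begin{gathered}\operatorname{dist}(K_i,o)=r,\qquad\operatorname{dist}(K_i,c)=\ell,\qquad\operatorname{dist}(b_0,c)=\ell+1,\\ \operatorname{dist}(b_0,K_i)=\operatorname{dist}(K_i,z_i)=D.\end{gathered}\tag{3}$$
The *relays* are the path agents other than $b_0,z_1,z_2$, together with the pool agents other than $c$.

The matrix $B^0$ keeps the weights of $A^0$ between distinct relays. It puts weight $1/8$ between the two ports of each chamber, and on the pairs $\{o,b_0\}$, $\{z_1,b_1\}$, $\{z_2,b_2\}$, $\{z_2,h\}$. It splits each chamber into pairs and averages each pair.

The matrix $Z$ puts weight $1/m$ on the edges of a spanning tree. This tree joins $h$ to every other agent except $b_1$, and it joins $b_1$ to $b_0$.

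Let $B$ result from $B^0$ when the three links
$$(b_0,o),\qquad(b_1,z_1),\qquad(b_2,z_2)\tag{4}$$
fail. Their reversals are the only one-way links of $B$. The limit $B_\infty=\lim_kB^k$ sends a walk from any relay to $b_0$, from $z_1$ to $b_1$, and from $z_2$ or $h$ to $b_2$. It averages the pairs in the chambers and fixes $b_0,b_1,b_2,c,h'$.

Let $U_i$ consist of the relays other than $o$ on the two paths at $K_i$. We call $U_i\cup K_i$ the $i$th *branch*, and we write $U=U_1$ and $K=K_1$.

Consider the $U\times U$ block of $B$, and that of $A^0$ with $\kappa=0$. Both are symmetric and substochastic, and each of their connected components has a deficient row. Their spectral norms are therefore at most some rational $\rho<1$, depending only on $r$. Set $\kappa=(1-\rho)/8$. Taking $\kappa>0$ only decreases the entries of the block of $A^0$, so its norm bound remains valid.

Take $n$ even with $n/2-1\ge\dim\mathcal V$. Let $H$ be the space of zero-sum row vectors supported on $K$, and let $\Pi$ be the orthogonal projection onto $H$. On $H$, the matrix $B$ is an idempotent with rank $n/2-1$ and nullity $n/2$. By matching rational bases of images and kernels, we embed $\mathcal V$ in $H$ so that $B$ acts on it as $E$. Extend $M$ and $q$ by zero on a rational complement of $\mathcal V$ in $H$, and on $H^\perp$. Then $M=\Pi M\Pi$, $p=p\Pi$ and $q=\Pi q$.

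Let $i_0$ be the first port of $K$, and put $\xi=1_K/n-e_{i_0}$. Define
$$A=A(\alpha)=A^0+\varepsilon\,(M+\xi p-q\xi^T).\tag{5}$$
The perturbation has zero row and column sums. It involves only entries within $K$ and between $K$ and $i_0$. Fix a rational $\varepsilon\in(0,1)$ such that its entries have absolute value at most $\kappa/(2n)$ for all $\alpha\in[-1,1]^d$. Then $A$ is doubly stochastic and $A^0/2\le A\le2A^0$. Finally, fix an integer
$$R>(16/\varepsilon)^r.\tag{6}$$
This determines $m$. Our family is $\Sigma_\alpha=\{A,B,Z\}$. All diagonals are positive, and neither $A$ nor $Z$ uses a link in (4).

### C. Survival in a Chamber

Let $\hat X$ denote the principal submatrix of $X$ on $U\cup K$. For a word $w=X_1\cdots X_T$ over $\{A,B,B_\infty\}$, put
$$G(w)=\tfrac1n1_K^T\hat X_1\cdots\hat X_T1_K.$$
Let $X_t^0$ be $X_t$ with $A$ replaced by $A^0$, and define $G^0(w)$ from these letters in the same way. Thus $G$ is the probability that a walk started uniformly in $K_1$ stays in its branch and ends in $K_1$, and $G^0$ is the same probability for $K_2$.

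For a vector $y$ on $U\cup K$, let $\bar y$ be its average over $K$. Define the cone
$$\mathcal C=\{y\ge0:\ \|y_U\|_2\le\bar y/2\}.$$
Every $y\in\mathcal C$ satisfies
$$\xi^Ty\ge\bar y/2,\qquad\|y\|_1\le m\bar y.\tag{7}$$

*Lemma 6:* The matrices $\hat A,\hat A^0,\hat B,\hat B_\infty$ and their transposes preserve $\mathcal C$. The first two and their transposes retain at least half of $\bar y$, and the others preserve $\bar y$.

*Proof:* The matrices $\hat B$ and $\hat B_\infty$ do not couple $U$ and $K$. They contract $y_U$ and preserve $\bar y$. For the others, double stochasticity and $A\le2A^0$ show that the image $y'$ of $y\in\mathcal C$ satisfies
$$\overline{y'}\ge(1-2\kappa)\bar y,\qquad\|y'_U\|_2\le\rho\|y_U\|_2+3\kappa\bar y\le\tfrac12(1-2\kappa)\bar y.\qquad■$$

Let $B^+$ stand for any nonempty string of letters $B$ and $B_\infty$. A word is *coded* if it has the form
$$A^\ell B^+A^{j_1}B^+\cdots A^{j_k}B^+A^\ell,\qquad k\ge0,\quad j_1,\dots,j_k\in[r].\tag{8}$$
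Let $\psi$ equal $\varphi(j_1\cdots j_k)$ on such a word, and zero on all other words. Let $a(v)$ count the letters $A$ in $v$.

*Lemma 7:* Put $\mu_t=\frac1n1_K^T\hat X_1\cdots\hat X_t$ and $\nu_t=\hat X^0_{t+1}\cdots\hat X^0_T1_K$. Then
$$G(w)-G^0(w)=-\sum_{s<t}\varepsilon^{a(X_s\cdots X_t)}\,\psi(X_s\cdots X_t)\,(\mu_{s-1}\xi)(\xi^T\nu_t).\tag{9}$$
In particular, $G(w)\le G^0(w)$ if $w$ has no factor with $\psi<0$.

*Proof:* Each $\nu_t$ is constant on $K$, so $M\nu_t=0$ and $p\nu_t=0$. Telescoping gives
$$G(w)-G^0(w)=\sum_t\mu_{t-1}(\hat X_t-\hat X_t^0)\nu_t=-\varepsilon\sum_{t:X_t=A}(\mu_{t-1}q)(\xi^T\nu_t).$$
Let $\zeta_t=\mu_t\Pi$, so that $\zeta_0=0$ and $\mu_tq=\zeta_tq$. We have $\hat A^0\Pi=0$ and $\xi^T\Pi=0$, while $\hat B$ and $\hat B_\infty$ commute with $\Pi$. Hence $\zeta_t\in\mathcal V$ and
$$\zeta_t=\begin{cases}\varepsilon\zeta_{t-1}M+\varepsilon(\mu_{t-1}\xi)\,p,&X_t=A,\\ \zeta_{t-1}E,&\text{otherwise.}\end{cases}$$

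Follow the multiple of $p$ inserted at time $s$. It reaches $x_0$ only if exactly $r$ further letters $A$ precede the next string $B^+$. After that, a block $A^jB^+$ multiplies it by $N_j$ if $j\le r$, and erases it if $j>r$. The functional $q$ reads it at time $t$ only if exactly $r$ letters $A$ lie between the last string $B^+$ and $X_t$. These conditions say that $X_s\cdots X_t$ is coded. Each letter $A$ contributes a factor $\varepsilon$, which proves (9).

The last assertion follows because $\mu_{s-1}\xi\ge0$ and $\xi^T\nu_t\ge0$, by Lemma 6 and (7). ■

## VI. UNDECIDABILITY OF THE SUFFICIENCY OF INFINITE FLOW

We now determine when a walk from $b_0$ can be steered to $b_1$.

*Lemma 8:* If there are finitely many solutions, then there is $\theta>0$ such that $P(w)_{b_0b_1}\le1-\theta$ and $P(w)_{hb_1}\le1-\theta$ for all words $w$ over $\{A,B\}$.

*Proof:* Let $a_*$ bound $a(v)$ over all words $v$ with $\psi(v)<0$. Run the walk driven by $w=X_1\cdots X_T$ from $b_0$. Write $G(s,t)=G(X_{s+1}\cdots X_t)$, and similarly for $G^0$. Let $\chi_i(t)$ be the probability that the walk is in $K_i$ at time $t$ and has not visited a terminal. We first show that
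$$\chi_1(t)\le C\chi_2(t),\qquad C=2+4m^2\delta^{-a_*}.\tag{10}$$

If $X_\sigma=A$, let $x_\sigma$ be the probability that, at time $\sigma-1$, the walk is at a port of $K_i$, has visited no terminal, and has not visited $K_i$ since its last visit to $o$. Otherwise let $x_\sigma=0$. Reflecting the trajectory after its last visit to $o$ shows that $x_\sigma$ does not depend on $i$. Decomposing at the first entry into $K_i$ after the last visit to $o$, we obtain
$$\chi_2(t)=\kappa\sum_{\sigma\le t}x_\sigma G^0(\sigma,t),\qquad\frac12\chi_1(t)\le\kappa\sum_{\sigma\le t}x_\sigma G(\sigma,t)\le2\chi_1(t).\tag{11}$$

If $X_1\cdots X_t$ has no factor with $\psi<0$, Lemma 7 gives (10). Otherwise, let $X_{s+1}\cdots X_{s'}$ be such a factor with $s$ largest. For $\sigma>s$, Lemma 7 gives $G(\sigma,t)\le G^0(\sigma,t)$. For $\sigma\le s$, split the product at $s$ and $s'$. The middle part is substochastic, and the two outer vectors lie in $\mathcal C$. By (7),
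$$G(\sigma,t)\le m^2G(\sigma,s)G(s',t)\le m^2G(\sigma,s)G^0(s',t).$$
Together with (11), this gives
$$\chi_1(t)\le2\chi_2(t)+4m^2\chi_1(s)G^0(s',t).$$
A walk in $K_1$ at time $s$ can reach $c$ during the first $\ell$ letters of the factor. It can wait there and reach any prescribed agent of $K_2$ during the last $\ell$ letters. Since $B$ fixes $c$, this route has probability at least $\delta^{a_*}$. Thus $\chi_2(t)\ge\delta^{a_*}\chi_1(s)G^0(s',t)$, and (10) follows.

Let $\pi_i$ be the probability that a terminal is visited by time $T$ and the first one is $z_i$. The trajectories that avoid $K_i$ between their last visit to $o$ and their arrival at $z_i$ contribute equally to $\pi_1$ and $\pi_2$. Decompose the others at their last visit to $K_i$ before that arrival. The exit weights from $K_1$ are at most twice the uniform exit weights from $K_2$, and the remaining steps have equal weights. So (10) gives $\pi_1\le2C\pi_2$.

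A walk at $z_2$ avoids $b_1$ with probability at least $\delta^{m+1}$, whatever letters remain. Indeed, $(A^j)_{z_2z_2}\ge\delta^m$ by Lemma 2 for the family $\{A\}$, and the next $B$ moves it to the absorbing agent $b_2$ with probability at least $\delta$. If no $B$ remains, it cannot enter $b_1$ at all. Hence
$$P(w)_{b_0b_1}\le(2C+1)\pi_2,\qquad1-P(w)_{b_0b_1}\ge\delta^{m+1}\pi_2.$$
These inequalities bound $P(w)_{b_0b_1}$ away from one. A walk from $h$ must visit $z_2$ before $b_1$, which gives the other bound. ■

*Lemma 9:* If there are infinitely many solutions, then the closure of the semigroup generated by $A$ and $B$ contains a matrix $P$ with
$$P_{b_0b_1}=P_{b_1b_1}=P_{hb_2}=P_{b_2b_2}=1.$$

*Proof:* Fix $L>\delta^{-D}$. For a solution $j_1\cdots j_k$, whose length we will take large, put
$$V=A^\ell B_\infty A^{j_1}B_\infty\cdots A^{j_k}B_\infty,\qquad g=G^0(V),\qquad a=2\ell+\sum_ij_i\le2\ell+rk.$$
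We also write $V$ for the matrix product. Since $V$ ends with $B_\infty$ and the unperturbed dynamics preserves constancy on the chamber, $G^0(V^i)=g^i$. By Lemma 6, $g\ge2^{-a}$.

*Step 1: the first chamber gains.* The word $V^N$ has exactly $N-1$ coded factors, one for each pair of consecutive runs $A^\ell$. Each has $\psi=-\varphi_*$. So (9) gives $G(V^i)\ge g^i$ for all $i$. For the factor beginning after $i$ copies of $V$, Lemma 6 and (7) give
$$\mu_{s-1}\xi\ge\frac{g^i}{2n},\qquad\xi^T\nu_t\ge\frac{2^{-a}g^{N-i-2}}2.$$
Therefore
$$G(V^N)\ge(N-1)\frac{\varphi_*}{4n}\Big(\frac\varepsilon2\Big)^ag^N.$$
Let $N$ be the least integer with $G(V^N)\ge Lg^N$. Then $N=O((2/\varepsilon)^{rk})$, with a constant independent of $k$.

*Step 2: little mass passes through $c$.* Let $J=K_1\cup K_2\cup\{c\}$. By (3), $V$ fixes $b_0$ and sends a walk from $J$ into $J\cup\{b_0\}$. A walk that starts in one chamber cannot end $V$ in the other, and if it ends in its own chamber, it has stayed in its branch. To end at $c$, a walk must be at $c$ after each of the $k$ short runs. All entries in column $c$ of $A$ are at most $1/R$, so this has probability at most $R^{-k}$.

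Write the $J\times J$ block of $V/g$ as $Y=Y_0+Y_1$, where $Y_1$ consists of column $c$ and $Y_0$ of the other columns. In the maximum row sum norm, $\|Y_1\|\le R^{-k}/g$. For $i<N$, the minimality of $N$ bounds the chamber row sums of $Y_0^i$ by $nL$. Since $gY_0$ is substochastic with column $c$ equal to zero,
$$\|Y_0^i\|\le\Lambda:=nL/g\qquad\text{for }0\le i\le N.$$
Expanding the power gives
$$\|Y^N-Y_0^N\|\le\Lambda\big((1+\Lambda\|Y_1\|)^N-1\big).$$
By (6), $N\Lambda^2\|Y_1\|=O((16/\varepsilon)^{rk}R^{-k})$ tends to zero. Choose a solution long enough that $\|Y^N-Y_0^N\|\le1$.

*Step 3: the race is repeated.* From $b_0$, the matrix $A^DB_\infty$ puts mass at least $\delta^D$ on every agent of $K_1$, and all mass lies in $J\cup\{b_0\}$. After a further $V^N$, the mass in $K_1$ is at least $(\delta^DL-1)g^N$.

Let $g'$ be the probability of staying in $K_2$ through the $k$ short runs of $V$. Then $g\ge\delta^\ell g'$, and $V$ takes $c$ into $K_2$ with probability at most $g'$. So the mass in $K_2$ after $A^DB_\infty V^N$ is at most $(\delta^{-\ell}+1)g^N$.

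A second application of $A^DB_\infty$ moves each agent of $K_1$ to $b_1$ with probability at least $\delta^D$. By (3), within $J\cup\{b_0\}$ only the agents of $K_2$ can reach $b_2$. Let $\Omega$ be a limit point of the powers of $AB_\infty$. It sends all of $J$ to $b_0$ and fixes $b_0,b_1,b_2$. Put
$$Q=A^DB_\infty V^NA^DB_\infty\Omega.$$
Row $b_0$ of $Q$ is supported on $\{b_0,b_1,b_2\}$, with
$$Q_{b_0b_1}\ge\delta^D(\delta^DL-1)g^N,\qquad Q_{b_0b_2}\le(\delta^{-\ell}+1)g^N.$$
Also, $Q$ fixes $b_1,b_2$ and sends $h$ to $b_2$. As $i\to\infty$, the entry $(Q^i)_{b_0b_1}$ converges to $Q_{b_0b_1}/(Q_{b_0b_1}+Q_{b_0b_2})$. This ratio tends to one as $L\to\infty$, and compactness gives $P$. ■

Recall that a problem is in $\Sigma^0_2$ if it can be written as "there is $i$ such that for all $j$" followed by a decidable predicate. The set FIN of machines halting on only finitely many inputs is $\Sigma^0_2$-complete, and its complement is not in $\Sigma^0_2$ [16].

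*Theorem 3:* (Three Link Theorem) Consider finite families of stochastic matrices with positive diagonals.

(a) With at most one one-way link, infinite flow is always sufficient.

(b) With at most two one-way links, or at most two matrices, sufficiency depends only on the graphs and is decidable.

(c) For three rational matrices with three one-way links, sufficiency is $\Sigma^0_2$-complete. This holds in a fixed dimension for families $\{A,B,Z\}$, where $Z$ is fixed and symmetric, $B$ is a fixed symmetric matrix with three failed links, and the input $A$ is doubly stochastic with a fixed symmetric graph.

*Proof:* Parts (a) and (b) follow from Corollary 1 and Theorem 2. Lemma 1(c), with rational $\theta$, places the problem in $\Sigma^0_2$. By Lemma 5, it remains to show that infinite flow is sufficient for $\Sigma_\alpha$ exactly when there are finitely many solutions.

Suppose there are finitely many. Since $h'$ is isolated in $A$ and $B$, a chain with infinite flow uses $Z$ infinitely often. Every row of $Z$ has weight at least $\delta$ on $b_0$ or on $h$. By Lemma 8, for any word $w$ over $\{A,B\}$, every row of $ZP(w)$ has weight at least $\delta\theta$ outside $b_1$. Every row of $Z$ except row $b_1$ has weight at least $\delta$ on $h$. So column $h$ of $ZP(w)Z$ is at least $\delta^2\theta e$, and the chain is ergodic.

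Suppose there are infinitely many, and take $P$ from Lemma 9. Then $ZP\in\mathcal K$, and both $\{b_1\}$ and $\{b_2\}$ are closed for $ZP$. By Lemma 1, infinite flow is not sufficient. ■

For $\Sigma_\alpha$, infinite flow means precisely that the symmetric connected matrix $Z$ occurs infinitely often. Part (c) therefore remains true if one requires infinite flow in both directions across every cut.

## VII. IMPLICATIONS

### A. Slowly Growing Flow

Infinite flow can fall short of sufficiency by less than any prescribed computable rate.

*Theorem 4:* Let $f:\mathbb N\to\mathbb N$ be computable with $f(T)\to\infty$. There is a family $\Sigma_\alpha$ for which infinite flow is not sufficient, although every chain $\{W(k)\}$ in $\Sigma_\alpha$ satisfying
$$\sum_{k=0}^TW_S(k)\ge f(T)\quad\text{for all nontrivial }S\text{ and all large }T\tag{12}$$
is ergodic.

*Proof:* Suppose not. Then a machine lies outside FIN if and only if its family has a nonergodic chain satisfying (12). The latter means that there are $t$, $T_0$ and a rational $\theta>0$ for which some chain satisfies the inequality in (12) for all $T\ge T_0$, and has $\tau(\Phi(k,t))\ge\theta$ for all $k\ge t$.

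For fixed $t,T_0,\theta$, König's lemma shows that such a chain exists exactly when there are finite chains of every length meeting these constraints. The constraints are decidable for each length. Hence the complement of FIN is in $\Sigma^0_2$, a contradiction. ■

For example, in one such network a flow growing like the iterated logarithm forces ergodicity, yet some chain with infinite flow is not ergodic.

### B. Link Failure Models

Consider a family of doubly stochastic matrices with symmetric graphs and positive diagonals, and let some directed links fail permanently. Only an agent that has stopped hearing a neighbor can become a source. Thus one failure preserves the sufficiency of infinite flow, the effect of two is decidable, and the effect of three is not.

The first statement extends to random models.

*Corollary 2:* Let $\{W(k)\}$ be independent, with $W_{ii}(k)\ge\gamma>0$ and a common steady state $\pi>0$ in expectation. Let the links in a single row $b$ fail according to any process such that $W(k)$ is independent of the joint history of matrices and failures before time $k$. Then almost every realization of the resulting model that has infinite flow is ergodic.

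*Proof:* The relation $\pi^TE[W(k)]=\pi^T$ gives $E[W_{\bar SS}(k)]\ge(\min_i\pi_i)E[W_{S\bar S}(k)]$. For $S\ni b$, the failures leave $W_{\bar SS}(k)$ unchanged and can only decrease $W_{S\bar S}(k)$. So Theorem 1 applies. ■

### C. Limits of Sufficient Conditions

By Theorem 3(c), neither the sufficient nor the insufficient families can be enumerated by an algorithm. Hence any sound system of finite, mechanically checkable certificates for either property misses some family $\Sigma_\alpha$.

The answer is also sensitive to arbitrarily small changes of the weights. For $\alpha=0$ there are no solutions, so infinite flow is sufficient for $\Sigma_0$. If $\alpha$ has infinitely many solutions, then so does $t\alpha$ for every rational $t\in(0,1]$. Infinite flow is thus insufficient for each $\Sigma_{t\alpha}$, although $A(t\alpha)\to A(0)$ as $t\to0$ and the graphs do not change.

## VIII. CONCLUSION

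For finite families with positive diagonals, we have located where the infinite flow criterion stops holding automatically and where it stops being decidable. The first happens at two one-way links. The second happens at three links and three matrices, even when the matrices are doubly stochastic before the links fail. The number of agents in our example is fixed but very large, and we have not tried to minimize it. We leave open whether the matrix $A$ can also be made symmetric.
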